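\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}

\title{Identification and Robust Estimation of Individualized Coefficient Alpha for Normal Scores with Subject-Specific Covariance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Summary.}
Individualized reliability is studied for $n$ subjects who take a $k$-item test once, each having normal scores with an unknown subject-specific covariance matrix. A coefficient is called identified if the distribution of the scores determines its value whenever all subjects share that value. We prove that a nonconstant ratio of linear functions of the covariance matrix is identified if and only if it involves only two linear composites of the items. Thus pairwise alpha is identified, and alpha for three or more items is not. These counterexamples necessarily have infinite marginal variance. For the greatest lower bound and standardized alpha with $k\ge4$, identification fails even when the heterogeneity is arbitrarily small in moments of any fixed order.

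Suppose next that a fraction $\varepsilon$ of the records is corrupted, and that a subject's total variance $\tau$ satisfies $\E\tau^2\le L(\E\tau)^2$. Uniformly in $L$ above a constant, the minimax error for a common alpha in a compact interval has order $n^{-1/2}+\varepsilon$ for $k=2$, and $\min\{1,\sqrt{L(1/n+\varepsilon)}\}$ for each fixed $k\ge3$. The first rate is also attained for the fitted values, in truncated absolute loss, of a log-linear regression for pairwise alphas with linear means. This requires no variance model and no condition on the covariates.

\medskip
\noindent\textbf{Keywords:} reliability, coefficient alpha, greatest lower bound, identifiability, normal mixture, minimax rate, robust estimation.

\section{Introduction}
Coefficient alpha (Cronbach, 1951\cite{cronbach}) describes the internal consistency of a test by one number for a whole population. So do its competitors, such as standardized alpha and the greatest lower bound (Jackson and Agunwamba, 1977\cite{jackson}; Sijtsma, 2009\cite{sijtsma}), and its robust versions (Christmann and Van Aelst, 2006\cite{christmann}; Zhang and Yuan, 2016\cite{zhang}). To describe particular subjects, Liu, Hu and Zhou (2017\cite{liu}) defined an individualized alpha for each subject and each pair of items. They fitted it by three sets of estimating equations, for the means, the variances and alpha. They noted its sensitivity to subjects with outlying covariates, and left robust estimation as an open problem.

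However, recorded covariates seldom explain all the differences between subjects. If each subject has a covariance matrix of his or her own, these matrices are incidental parameters (Neyman and Scott, 1948\cite{neyman}; Kiefer and Wolfowitz, 1956\cite{kiefer}) and the scores follow a normal mixture. One must then ask which coefficients can be individualized at all. Finite normal mixtures are identifiable (Yakowitz and Spragins, 1968\cite{yakowitz}), and Blomenhofer et al (2023\cite{blomenhofer}) studied their recovery from moments in the centered case. Infinite mixtures need not be identifiable (Teicher, 1960\cite{teicher}; Nguyen and Nguyen, 2026\cite{nguyen}). Le et al (2026\cite{le}) traced this failure to differential equations satisfied by the kernel, whose adjoints produce invisible perturbations of the mixing law. We borrow that device, but it does not by itself decide our question. Populations with different common alphas have mixing laws concentrated on disjoint sets, and for two items alpha is identified although the mixing law is not.

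In this article we classify the identified coefficients among all ratios of linear functions of the covariance matrix. They are exactly those that involve two composites of the items, so the pairwise form used by Liu, Hu and Zhou cannot be replaced by the alpha of a longer test. The greatest lower bound and standardized alpha of four or more items fail under much milder heterogeneity. The proofs use a wave equation to move a mixing law from one level set of the coefficient to another, and a fourth-order equation to keep it nonnegative. We then find the minimax rate for alpha jointly in the sample size, the heterogeneity and the contamination. We also solve the robust estimation problem for pairwise alphas in the case of normal scores with linear means.

Sections \ref{sec:not} and \ref{sec:model} give the notation and the model. Section \ref{sec:id} treats identification. Section \ref{sec:est} defines the estimators, Section \ref{sec:rate} derives their rates and the lower bounds, and Section \ref{sec:disc} discusses the scope of the results.

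\section{Notation}\label{sec:not}
For symmetric $k\times k$ matrices write $\langle B,B'\rangle=\tr(BB')$ and $q_B(\xi)=\xi^TB\xi$. Norms are Euclidean or Frobenius. Let $a\vee b=(ab^T+ba^T)/2$, let $\one$ be the vector of ones, and let $J=\one\one^T$. The letters $c$ and $C$ denote positive constants that may change from line to line.

A \emph{coefficient} is a function $\rho$ of a positive definite matrix such that $\rho(t\Sigma)=\rho(\Sigma)$ for $t>0$. A \emph{ratio coefficient} has the form
\begin{equation}
\rho(\Sigma)=\langle N,\Sigma\rangle/\langle M,\Sigma\rangle,
\end{equation}
where $M\ne0$ is positive semidefinite and $N$ is not a multiple of $M$. Its \emph{span} is the dimension of $\operatorname{range}N+\operatorname{range}M$. This is the number of linear composites of the items that it involves, and it is at least two. Alpha and pairwise alpha,
\begin{equation}
\alpha(\Sigma)=\frac{k}{k-1}\Big(1-\frac{\tr\Sigma}{\langle J,\Sigma\rangle}\Big),\qquad
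\alpha_{ij}(\Sigma)=1-\frac{\Sigma_{ii}+\Sigma_{jj}-2\Sigma_{ij}}{\Sigma_{ii}+\Sigma_{jj}+2\Sigma_{ij}},
\label{eq:alpha}
\end{equation}
have spans $k$ and $2$. \emph{Standardized alpha} is $\alpha$ applied to the correlation matrix. The \emph{greatest lower bound} is $1-T(\Sigma)/\langle J,\Sigma\rangle$, where
\[
T(\Sigma)=\max\{\tr\Psi:\ \Psi\text{ diagonal},\ 0\preceq\Psi\preceq\Sigma\}.
\]

\section{Model}\label{sec:model}
Subjects $p=1,\dots,n$ are independent and identically distributed. Subject $p$ has an unobserved positive definite matrix $\Sigma_p$. Given $\Sigma_p$ and any covariates, the scores are
\begin{equation}
Y_p=(Y_{1p},\dots,Y_{kp})^T\sim \mathrm N(\mu_p,\Sigma_p).
\label{eq:model}
\end{equation}

In the \emph{common-value model}, $\mu_p=\mu$ is constant and $\Sigma_p$ has a law $G$ under which $\rho(\Sigma_p)$ is almost surely constant. Write $P_G=\int\mathrm N(0,\Sigma)\,dG(\Sigma)$. We call $\rho$ \emph{identified} if $P_G$ determines this constant. This is the least that an individualized analysis requires, since it concerns a regression with only an intercept.

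In the \emph{pairwise regression model}, covariates $X_{ip}$ and $W_{ijp}$ are observed, and
\begin{equation}
\mu_{ip}=X_{ip}^T\beta,\qquad \alpha_{ij}(\Sigma_p)=1-\exp(W_{ijp}^T\theta)
\label{eq:reg}
\end{equation}
for $(i,j)$ in a given set of pairs. The link is that of Liu, Hu and Zhou (2017\cite{liu}). We impose it on each subject's own covariance matrix, whereas they impose it on moments conditional on the covariates. The joint law of $\Sigma_p$ and the covariates is otherwise arbitrary.

In either model, the data are \emph{$\varepsilon$-contaminated}, $0\le\varepsilon\le1$, if an adversary, who may randomize, inspects the sample and replaces up to $\lfloor\varepsilon n\rfloor$ records, covariates included.

\section{Identification}\label{sec:id}
\subsection{Main Results}
\begin{theorem}\label{th:ratio}
A ratio coefficient is identified if and only if its span is two. More precisely:
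\begin{itemize}
\item[(a)] If the span is two, the common value is the unique median of $Y^TNY/Y^TMY$ for $Y\sim P_G$.
\item[(b)] If the span is at least three, the following holds for all but at most three values $\rho_0$ in the range of $\rho$. There is $\delta_*>0$ such that, for each $\kappa\in(0,1/2]$, there are laws $G_\delta$, $|\delta|\le\kappa\delta_*$, satisfying
\begin{equation}
\rho(\Sigma)=\rho_0+\delta\quad G_\delta\text{-almost surely},\qquad P_{G_\delta}=P_{G_0}.
\label{eq:same}
\end{equation}
Under these laws the condition number of $\Sigma$ is bounded, and $\E(\tr\Sigma)^s<\infty$ for $0<s<1-\kappa$. For alpha with $k\ge3$, every $\rho_0<1$ is allowed.
\end{itemize}
\end{theorem}

The moments in (b) cannot reach order one. If $\E\tr\Sigma<\infty$, the common value of a ratio coefficient is $\rho(\E\Sigma)$, and $\E\Sigma$ is the covariance matrix of $P_G$.

Part (b) also applies to regression. Suppose that $k\ge3$ and $\alpha(\Sigma_p)=1-\exp(\theta_0+W_p^T\theta_1)$ with bounded $W_p$. For small $\theta_1$, draw $\Sigma_p$ from the law $G_\delta$ that has the required alpha; our construction is measurable in $\delta$. The law of $(W_p,Y_p)$ is then the same for all such $\theta_1$. No test of $\theta_1=0$ has power above its level against these alternatives, at any sample size.

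For nonlinear coefficients, moment conditions need not help.

\begin{theorem}\label{th:curved}
Let a coefficient $\rho$ be smooth near $\Sigma_0$, with $\rho_0=\rho(\Sigma_0)$ and gradient $A$ of rank at least three. Suppose that finitely many matrices $B_l',B_l''$ orthogonal to $A$ satisfy
\begin{equation}
\sum_lq_{B_l'}\,q_{B_l''}\equiv0,\qquad \sum_l\nabla^2\rho(\Sigma_0)[B_l',B_l'']\ne0.
\label{eq:curv}
\end{equation}
Then for any $s\ge1$ and $\gamma>0$ there are laws $G_\delta$, for all $\delta$ near zero, that satisfy \eqref{eq:same} and $\int\|\Sigma-\Sigma_0\|^s\,dG_\delta\le\gamma$. If $k\ge4$, then for both the greatest lower bound and standardized alpha, and for every $\rho_0\in(0,1)$, such a $\Sigma_0$ exists.
\end{theorem}

Theorems \ref{th:ratio}(b) and \ref{th:curved} follow from one construction. We refer to their settings as the \emph{ratio case} and the \emph{curved case}.

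\subsection{Differential Equations on a Level Set}
Fix $\Sigma_0$ at which $A=\nabla\rho(\Sigma_0)$ has rank at least three. A linear change of the scores preserves all hypotheses, so assume $\Sigma_0=I$. Scale invariance gives $\tr A=0$. Let $H=\{B:\langle A,B\rangle=0\}$ and $d=\dim H$. We first need an algebraic fact, the quadratic normality of a projected Veronese variety, for which we give a direct proof.

\begin{lemma}\label{le:span}
The products $q_Bq_{B'}$ with $B,B'\in H$ span all quartic forms in $\xi$.
\end{lemma}
\begin{proof}
Let $\mathcal V$ be their span. Rotate and rescale so that $A=\diag(a_1,\dots,a_k)$, $\|A\|=1$ and $a_1a_2a_3\ne0$. Write $\xi\xi^T=S+\zeta A$ with $S\in H$. Each entry of $S$ is $q_B(\xi)$ for some $B\in H$. It therefore suffices to show that $\zeta^2$ and all $\zeta S_{ij}$ lie in $\mathcal V$.

First, $\zeta^2=(\tr S)^2-\|S\|^2\in\mathcal V$. The $2\times2$ minors of $\xi\xi^T$ vanish, so for distinct $i,j,l$,
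\[
S_{ij}(S_{ll}+\zeta a_l)=S_{il}S_{jl},\qquad (S_{ii}+\zeta a_i)(S_{ll}+\zeta a_l)=S_{il}^2.
\]
Choosing $l$ with $a_l\neq0$ in the first identity gives $\zeta S_{ij}\in\mathcal V$. The second gives $\zeta(a_lS_{ii}+a_iS_{ll})\in\mathcal V$. The three pairs from $\{1,2,3\}$ yield $\zeta S_{11},\zeta S_{22},\zeta S_{33}\in\mathcal V$, and then $l=1$ yields the remaining $\zeta S_{ii}$.
\end{proof}

Two nonzero eigenvalues of $A$ have the same sign. Hence there are independent vectors $a,b$ with $a^TAa=b^TAb\neq0$ and $a^TAb=0$. Put
\[
B_0=I,\qquad B_1=aa^T-bb^T,\qquad B_2=2\,a\vee b,\qquad B_*=aa^T+bb^T.
\]
Then $B_*\notin H$, and $B_0,B_1,B_2$ extend to a basis $B_0,\dots,B_{d-1}$ of $H$. With $y_i=q_{B_i}(\xi)$ and $z=q_{B_*}(\xi)$ we have
\begin{equation}
z^2=y_1^2+y_2^2.
\label{eq:cone}
\end{equation}

By the implicit function theorem, the level set $\rho=\rho_0+\delta$ is given near the ray through $I$ by
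\[
\Sigma_\delta(x)=\sum_ix_iB_i+\psi_\delta(x)B_*,\qquad x=(x_0,x')\in\mathbb R\times\mathbb R^{d-1}.
\]
Here $\psi_\delta(x)$ is smooth in $(x,\delta)$ and homogeneous of degree one in $x$. At $\delta=0$ it vanishes, with its gradient, at $(1,0)$. In the ratio case it is linear in $x$. We work on a conic neighborhood of
\[
\cC=\{x:\ x_0>0,\ \|x'\|\le rx_0\},
\]
with $r$ and $|\delta|$ small. On $\cC$,
\begin{equation}
\|\Sigma_\delta(x)/x_0-I\|\le C(r+|\delta|)\le1/2.
\label{eq:shape}
\end{equation}
We often omit $\delta$, and we put $\omega=\nabla\psi$. Let
\[
e(x)=e_\delta(x)=\exp\{-x\cdot y-\psi(x)z\},
\]
which is the characteristic function of $\mathrm N(0,\Sigma_\delta(x))$ at $\sqrt2\,\xi$. An \emph{operator of weight $j$} is a differential operator $\sum_\nu c_\nu(x,\delta)\partial_x^\nu$ whose coefficients are real, smooth, free of $\xi$, and homogeneous of degree $|\nu|-j$ in $x$. Its formal adjoint, marked by a star, has the same weight.

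\begin{lemma}\label{le:op}
For small $r$ and $|\delta|$ the following hold for all $\xi$.
\begin{itemize}
\item[(i)] There are operators $\cL_i$ of weight $2$ and order at most $2$ with $z\,\partial_ie=\cL_ie$.
\item[(ii)] In the curved case there is an operator $\cZ$ of weight $1$ and order $2$ with $ze=\cZ e$.
\item[(iii)] There is an operator $\cP$ of weight $4$ and order $4$ with $\cP e=0$, whose principal symbol $\sigma(x,\eta)$ is positive when $x\in\cC$, $\eta\neq0$ and $|\eta_0|\le r\|\eta\|$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\hat y=y+z\omega$, so that $\partial_ie=-\hat y_ie$. For a quadratic form $Q$ on $\mathbb R^d$, possibly depending on $x$, write $Q(\partial)=\sum Q_{ij}\partial_i\partial_j$. Then
\begin{equation}
Q(\hat y)e=Q(\partial)e+\{Q(\partial)\psi\}\,ze.
\label{eq:Q}
\end{equation}
By Lemma \ref{le:span}, the linear map $\mathcal T_\omega:Q\mapsto Q(y+z\omega)$ is onto the quartic forms at $\omega=0$. It therefore has a right inverse $\mathcal R_\omega$ that is smooth in $\omega$ near zero.

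(ii) Condition \eqref{eq:curv} gives a form $R$ with $R(y)\equiv0$ and $\sum R_{ij}\nabla^2\rho[B_i,B_j]\ne0$. At $x=(1,0)$ and $\delta=0$, implicit differentiation gives $\nabla^2\rho[B_i,B_j]=-\langle A,B_*\rangle\,\partial_i\partial_j\psi$. So $R_\omega=R-\mathcal R_\omega\mathcal T_\omega R$ satisfies $R_\omega(\hat y)\equiv0$, and $R_\omega(\partial)\psi\neq0$ for small $r$ and $|\delta|$. By \eqref{eq:Q} we may take $\cZ=-\{R_\omega(\partial)\psi\}^{-1}R_\omega(\partial)$.

(i) Apply \eqref{eq:Q} to $Q=\mathcal R_\omega(-z\hat y_i)$. The last term vanishes in the ratio case, and (ii) applies to it in the curved case.

(iii) The numbers $(y,z)$ are linear coordinates of $\xi\xi^T$. Hence $\|\xi\xi^T\|^2=\Gamma(y,z)$ for a positive definite form $\Gamma$, and $\Gamma(y,z)-y_0^2=0$. Substituting $y=\hat y-z\omega$, write this as $\Gamma_2(\hat y)+2z\Gamma_1(\hat y)+\Gamma_0z^2=0$, where $\Gamma_j$ has degree $j$. By \eqref{eq:Q},
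\begin{equation}
\Gamma_2(\partial)e-2z\Gamma_1(\partial)e+\Gamma_0z^2e+\{\Gamma_2(\partial)\psi\}ze=0.
\label{eq:G}
\end{equation}
Apply $\sum_i\partial_i^2$ to \eqref{eq:G}. In the ratio case all coefficients are constant in $x$ and the last term is absent. Then (i) gives $\cP e=0$ for
\begin{equation}
\cP=\sum_i\{\Gamma_2(\partial)\partial_i^2-2\Gamma_1(\partial)\partial_i\cL_i+\Gamma_0\cL_i^2\}.
\label{eq:P}
\end{equation}

In the curved case, note that $z$ does not depend on $x$. By (i) and (ii), if $\mathcal A$ has order $j$, then $z\mathcal Ae=\mathcal A'e$, where $\mathcal A'$ has order at most $\max(j+1,2)$ and weight one higher. Also $z^2\partial_i^2e=\cL_i^2e+z[\partial_i,\cL_i]e$. Every term not displayed in \eqref{eq:P} has the form $\mathcal Ae$, $z\mathcal Ae$ or $z^2\mathcal Ae$, with $\mathcal A$ of order at most $3$, $2$ or $1$ respectively. So \eqref{eq:P} needs only a correction of weight $4$ and order at most $3$.

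Let $\ell_i(\eta)$ be the second-order symbol of $\cL_i$. At $x=(1,0)$ and $\delta=0$, in either case,
\[
\sigma(x,\eta)=\sum_i\Gamma(\eta_i\eta,-\ell_i(\eta))-\eta_0^2\|\eta\|^2\ge c\|\eta\|^4-\eta_0^2\|\eta\|^2.
\]
Continuity and homogeneity finish the proof.
\end{proof}

\subsection{Construction of the Populations}
A \emph{$\Lambda$-profile} is a smooth positive function $\pi$ on $(0,\infty)$ such that $\pi(t)=O(\min(t,t^{-1/2}))$ and $|t^j\pi^{(j)}(t)|\le\Lambda\pi(t)$ for $1\le j\le4$. Put
\[
\bar\pi(t)=\int_0^1\pi(st)\,ds,\qquad m(x)=\pi(x_0)x_0^{-d}.
\]
The function $\bar\pi$ obeys the same derivative bounds. The function $m$ is integrable on $\cC$, and its $x_0$-marginal is proportional to $\pi(t)/t$.

\begin{proposition}\label{pr:main}
For every sufficiently small $r$ and every $\Lambda$ there is $\delta_1>0$ with the following property. Let $\pi$ be a $\Lambda$-profile. Let $|\delta|\le\delta_1$, and in the ratio case let also $|\delta|\bar\pi\le\delta_1\pi$. Then there is a probability density on $\cC$, bounded by $4m/\int_\cC m$, whose image $G_\delta$ under $\Sigma_\delta$ has a mixture $P_{G_\delta}$ that does not depend on $\delta$.
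\end{proposition}
\begin{proof}
Constants may depend on $\rho$, $r$ and $\Lambda$, but not otherwise on $\pi$, $\delta$ or $\xi$. Fix $\xi\neq0$. Each integration by parts below is justified by a smooth cutoff at $x_0\asymp\iota$ and $x_0\asymp1/\iota$, with $\iota\to0$. The error at the vertex is $O(\iota)$ because $\pi(t)+\bar\pi(t)=O(t)$. The error at infinity vanishes because $e$ decays exponentially by \eqref{eq:shape}.

\emph{Step 1: an invisible signed density that is positive near the boundary.}
Let $\phi(x)=r^2-\|x'\|^2/x_0^2$ and $w=x_0^4m\phi^4$ on $\cC$. The derivatives of $w$ up to order three vanish on $\{\phi=0\}$, so
\begin{equation}
\int_\cC(\cP^*w)\,e\,dx=\int_\cC w\,\cP e\,dx=0.
\label{eq:null}
\end{equation}
By the product rule, $\cP^*w=m\{24\,\sigma(x,x_0\nabla\phi)+O(\phi)\}$. On $\{\phi=0\}$ the vector $\eta=x_0\nabla\phi$ has $\eta_0=2r^2$ and $\|\eta\|\ge2r$. Lemma \ref{le:op}(iii) and compactness therefore give constants $0<c_0\le C_0$ and $\phi_0>0$ such that, for all small $\delta$,
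\[
|\cP^*w|\le C_0m\ \text{ on }\cC,\qquad \cP^*w\ge c_0m\ \text{ on }\{0\le\phi\le\phi_0\}.
\]
Decrease $\phi_0$ so that $\{\phi\ge\phi_0\}$ carries at least half of $\int_\cC m$. Take a smooth function $\chi$ with values in $[0,1]$, equal to $0$ below $\phi_0/2$ and to $1$ above $\phi_0$. Then $f=2C_0m\chi(\phi)$ satisfies
\begin{equation}
c_0m\le\cP^*w+f\le3C_0m,\qquad \int f\ge C_0\int_\cC m.
\label{eq:cushion}
\end{equation}

\emph{Step 2: transport by the wave equation.}
By \eqref{eq:cone}, $u(x,t)=\exp(-x\cdot y-tz)$ solves $u_{tt}=u_{11}+u_{22}$. Here subscripts on $u$ and $v$ denote derivatives in $t,x_1,x_2$, and the other coordinates are parameters.

We use the classical solution of the Cauchy problem (Courant and Hilbert, 1962\cite{courant}, Chapter VI). Smooth compactly supported data on a smooth graph over the $(x_1,x_2)$-plane, of slope at most $1/2$, determine a unique smooth solution. It propagates with speed at most one, and it depends smoothly on parameters in the graph and the data.

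On the slice $x_0=1$, extend $\psi_0$ by a cutoff outside $\|x'\|\le2r$, so that its slope is $O(r)$ everywhere. Let $V(x',t)$ be the solution with $V=0$ and $V_t=2C_0\chi(\phi)/(1-\omega_1^2-\omega_2^2)$ on $t=\psi_0$. Since $x_0$ is a parameter,
\[
v(x,t)=x_0\,m(x)\,V(x'/x_0,t/x_0)
\]
solves the wave equation too. The field $(v_tu-vu_t,\ vu_1-v_1u,\ vu_2-v_2u)$ has zero divergence in $(t,x_1,x_2)$. Its flux through the graph $t=\psi_\delta(x)$,
\[
\int\Big\{v_tu-vu_t+\sum_{j=1}^2\omega_j(v_ju-vu_j)\Big\}dx,
\]
is therefore the same for all small $\delta$. On this graph $u=e$, $u_t=-ze$ and $u_j=\partial_je+\omega_jze$. Put $\tilde v(x)=v(x,\psi_\delta(x))$ and integrate by parts in $x_1$ and $x_2$. We obtain
\begin{equation}
\int fe_0\,dx=\int(f_\delta+zg_\delta)\,e_\delta\,dx,
\label{eq:flux}
\end{equation}
where
\[
f_\delta=v_t+\sum_{j=1}^2\{\omega_jv_j+\partial_j(\omega_j\tilde v)\},\qquad g_\delta=(1-\omega_1^2-\omega_2^2)\tilde v.
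\]
Indeed, at $\delta=0$ we have $\tilde v=0$ and $v_j=-\omega_jv_t$, so $f_0=f$ and $g_0=0$.

The ratios $f_\delta/m$ and $K_\delta=g_\delta/(x_0m)$ are smooth functions of $(x'/x_0,\delta)$ that do not involve $\pi$. By finite propagation speed, for small $\delta$ they are supported in a fixed compact subset of the open ball of radius $r$. Hence $|f_\delta-f|\le C|\delta|m$, and $K_\delta$ is $O(|\delta|)$ together with its first two derivatives.

\emph{Step 3: removal of the factor $z$.}
We find $g^\sharp_\delta$, free of $\xi$, such that $\int zg_\delta e=\int g^\sharp_\delta e$. In the curved case take $g^\sharp_\delta=\cZ^*g_\delta$. Then $|g^\sharp_\delta|\le C|\delta|m$.

In the ratio case let
\[
h(x)=\int_0^1s^{d-1}g_\delta(sx)\,ds=x_0^{1-d}\,\bar\pi(x_0)\,K_\delta(x'/x_0).
\]
Then $\sum_i\partial_i(x_ih)=g_\delta$, and Lemma \ref{le:op}(i) gives
\[
\int zg_\delta e=-\sum_i\int x_ih\,z\partial_ie=-\sum_i\int\cL_i^*(x_ih)\,e.
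\]
Take $g^\sharp_\delta=-\sum_i\cL_i^*(x_ih)$. Then $|g^\sharp_\delta|\le C|\delta|\bar\pi(x_0)x_0^{-d}\le C\delta_1m$.

\emph{Step 4: conclusion.}
Let $F_\delta=\cP^*w+f_\delta+g^\sharp_\delta$ on $\cC$. If $\delta_1$ is small, \eqref{eq:cushion} and the bounds above give $0\le F_\delta\le4C_0m$. By \eqref{eq:null} and \eqref{eq:flux}, $\int F_\delta e_\delta=\int fe_0$ for every $\xi\ne0$. Letting $\xi\to0$ gives $\int F_\delta=\int f$. So $F_\delta/\int f$ is a probability density with the stated bound, and the characteristic function of its mixture does not depend on $\delta$.
\end{proof}

\subsection{Proofs of the Identification Theorems}
\begin{proof}[Proof of Theorem \ref{th:ratio}]
(a) We use the symmetry behind the test of Pitman (1939\cite{pitman}) and Morgan (1939\cite{morgan}). Fix $\Sigma$ and a real $\lambda$. The matrix $N-\lambda M$ is nonzero and has rank at most two. So $Y^T(N-\lambda M)Y$ has the law of $\lambda_1Z_1^2+\lambda_2Z_2^2$, where $Z_1,Z_2$ are independent standard normal and $\lambda_1+\lambda_2=\{\rho(\Sigma)-\lambda\}\langle M,\Sigma\rangle$. The probability that this variable is positive, minus $1/2$, has the sign of $\lambda_1+\lambda_2$. Integrating over $G$ proves (a).

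(b) We first show that $N-\lambda M$ has rank at least three for some $\lambda$. Suppose not. Then $M$ has rank $j\le2$, and after a change of basis $M=\diag(I_j,0)$. For all large $\lambda$ the Schur complement $N_{22}-N_{21}(N_{11}-\lambda I_j)^{-1}N_{12}$ has rank at most $2-j$. If $j=2$, expansion in $1/\lambda$ gives $N_{22}=0$ and $N_{21}=0$. If $j=1$, it shows that the ranges of $N_{22}$ and $N_{21}$ lie in one line. In both cases the span is two, a contradiction.

Some $3\times3$ minor of $N-\lambda M$ is thus a nonzero polynomial, with at most three roots. If $\rho_0=\rho(\Sigma_0)$ is not a root, the gradient $(N-\rho_0M)/\langle M,\Sigma_0\rangle$ has rank at least three. For alpha the gradient is proportional to $I-\{1-(k-1)\rho_0/k\}J$, which has rank $k$ for all $\rho_0<1$.

Let $\pi_s(t)=t(1+t)^{-1-s}$ and $\pi=\pi_3+\kappa\pi_{1-\kappa}$. This is a $\Lambda$-profile for an absolute constant $\Lambda$. We have
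\[
\bar\pi_3(t)\le\min\{t/2,1/(6t)\}\le2\pi_1(t)\le2\pi_{1-\kappa}(t).
\]
Since $t^s\pi_s(t)$ is increasing, also $\bar\pi_{1-\kappa}\le\pi_{1-\kappa}/\kappa$. Hence $\bar\pi\le3\pi_{1-\kappa}\le3\pi/\kappa$. Proposition \ref{pr:main} now gives \eqref{eq:same} with $\delta_*=\delta_1/3$. As $\int\pi(t)\,dt/t\ge1/3$, the density of $x_0$ is at most
\begin{equation}
12\{(1+t)^{-4}+\kappa(1+t)^{\kappa-2}\}.
\label{eq:tail}
\end{equation}
The remaining claims follow from \eqref{eq:tail} and \eqref{eq:shape}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:curved}]
Apply Proposition \ref{pr:main} with $\pi(t)=1/\cosh(\nu\log t)$. Under the density proportional to $\pi(t)/t$, the mean of $|t-1|^s$ tends to zero as $\nu\to\infty$. By \eqref{eq:shape} and the bound $4m/\int m$, the moment condition holds if $r$ is small, $\nu$ is large, and then $\delta$ is small.

In the two examples we may replace $\rho$ by any smooth function with the same level set near $\Sigma_0$ and a nonzero gradient. This multiplies the gradient, and the Hessian restricted to the tangent space, by a nonzero number.

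\emph{The greatest lower bound.} We use the duality of minimum trace factor analysis, as in Shapiro (1982\cite{shapiro}). Let $U(\vartheta)$ be the $k\times2$ matrix with rows $u_i^T=(\cos\vartheta_i,\sin\vartheta_i)$, and let $F(\Sigma,\vartheta)=\tr(U^T\Sigma U)$. Fix $\vartheta^0$ for which no two $u_i$ are parallel, and write $U_0=U(\vartheta^0)$. Let $\Pi$ be the orthogonal projector onto the null space of $U_0^T$. Take $\Sigma_0=\Pi+tI$ with $t>0$, so that $F(\Sigma_0,\vartheta)=tk+\|\Pi U(\vartheta)\|^2$.

The second derivative at $\vartheta^0$ in a direction $v$ is $2\|\Pi\diag(v)U_0\|^2$. If it vanishes, some $2\times2$ matrix has every $u_i$ as an eigenvector with eigenvalue $v_i$, which forces $v$ to be constant. With $\vartheta_1$ held fixed, the Hessian $\Omega$ is therefore positive definite, and there is a smooth stationary point $\vartheta(\Sigma)$ for $\Sigma$ near $\Sigma_0$. By rotation invariance it is stationary in $\vartheta_1$ as well.

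Stationarity means $(\Sigma-\Psi)U=0$ for a diagonal $\Psi$ near $tI$. The matrix $\Sigma-\Psi$ is near $\Pi$ and has two null vectors, so it is positive semidefinite. Every feasible $\Psi'$ satisfies $\tr\Psi'=\tr(U^T\Psi'U)\le\tr(U^T\Sigma U)=\tr\Psi$. Thus $T(\Sigma)=F(\Sigma,\vartheta(\Sigma))$ is smooth, and at $\Sigma_0$,
\[
\nabla T=U_0U_0^T,\qquad \nabla^2T[B,B']=-g(B)^T\Omega^{-1}g(B'),
\]
where $g(B)$ is the gradient of $F(B,\cdot)$ in $(\vartheta_2,\dots,\vartheta_k)$ at $\vartheta^0$.

A line meets a circle at most twice, so $\one\notin\operatorname{range}U_0$. Hence $\lambda=1-\rho_0=tk/(\one^T\Pi\one+tk)$ takes every value in $(0,1)$. The level set is $T-\lambda\langle J,\cdot\rangle=0$, and its normal $A=U_0U_0^T-\lambda J$ has rank three.

As $k\ge4$, there is $b\ne0$ with $U_0^Tb=0$ and $\one^Tb=0$. Choose $i\ge2$ with $b_i\ne0$. Choose $a$ with $U_0^Ta=(-\sin\vartheta^0_i,\cos\vartheta^0_i)^T$ and $\one^Ta=\lambda^{-1/2}$. Then $a\vee b$, $aa^T$ and $bb^T$ are orthogonal to $A$, and $q_{a\vee b}^2-q_{aa^T}q_{bb^T}\equiv0$. Moreover $g(bb^T)=0$ and $g_i(a\vee b)=b_i\ne0$. The corresponding Hessian sum is negative, so \eqref{eq:curv} holds.

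\emph{Standardized alpha.} This is an increasing function of the sum $F(\Sigma)$ of all entries of the correlation matrix. Let
\[
a=(1,1,-1,-1)^T,\qquad b=(1,-1,1,-1)^T,\qquad b'=(1,-1,-1,1)^T,
\]
padded with zeros. Take $\Sigma_0=(1-\varrho)I+\varrho J+t(b'b'^T-bb^T)$ with $0<\varrho<1$ and small $t\ne0$. This is a correlation matrix with row sums $\lambda=1+(k-1)\varrho<k$. Its standardized alpha $k\varrho/\lambda$ takes every value in $(0,1)$.

Write $d_B$ for the vector of diagonal entries of $B$. Taylor expansion gives $\nabla F=J-\lambda I$, of rank $k$, and
\[
\nabla^2F[B,B']=-d_B^TB'\one-d_{B'}^TB\one+\tfrac12d_B^T\Sigma_0d_{B'}+\tfrac32\lambda\,d_B^Td_{B'}.
\]
The four matrices in the identity $q_{a\vee b}\,q_{b'\vee\one}-q_{a\vee b'}\,q_{b\vee\one}\equiv0$ are orthogonal to $J-\lambda I$. The corresponding Hessian sum is $(b'^T\Sigma_0b'-b^T\Sigma_0b)/2=16t\neq0$.
\end{proof}

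\section{Estimation}\label{sec:est}
For the pairwise regression model, Theorem \ref{th:ratio}(a) suggests estimating equations built from signs. Put $X^\pm_{ijp}=X_{ip}\pm X_{jp}$ and $R^\pm_{ijp}(\beta)=Y_{ip}\pm Y_{jp}-\beta^TX^\pm_{ijp}$, and let $\sgn0=0$. Consider the two sets of estimating functions
\begin{gather}
\frac1n\sum_{p=1}^n\sgn\{R^\pm_{ijp}(\beta)\}\,\sgn(u^TX^\pm_{ijp}),\label{eq:e1}\\
\frac1n\sum_{p=1}^n\sgn\big\{|R^-_{ijp}(\beta)|-\exp(W_{ijp}^T\theta/2)\,|R^+_{ijp}(\beta)|\big\}\,\sgn(v^TW_{ijp}).\label{eq:e2}
\end{gather}
Let $D_n(\beta,\theta)$ be their largest absolute value over all vectors $u,v$, both signs and all modeled pairs. It takes finitely many values, and we let $(\widehat\beta,\widehat\theta)$ be a measurable minimizer. No variance is estimated, and $\varepsilon$ need not be known. The maximization over directions is taken from regression depth (Rousseeuw and Hubert, 1999\cite{rousseeuw}; Gao, 2020\cite{gao}).

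For a common alpha known to lie in a compact interval $\mathcal I\subset(-\infty,1)$ of positive length, we use the median-of-means device (Nemirovsky and Yudin, 1983\cite{nemirovsky}). Let $n_0=\lfloor\varepsilon n\rfloor$, and form $4n_0+1$ disjoint blocks of size $n_1=\lfloor n/(4n_0+1)\rfloor$. Compute the ordinary sample alpha in each block and clip it to $\mathcal I$, using any point of $\mathcal I$ if it is undefined. Let $\widehat\alpha$ be the median of these values. For $\varepsilon=0$ this is Cronbach's estimator, clipped.

\section{Convergence Rates of Estimators}\label{sec:rate}
\begin{theorem}\label{th:pair}
In the pairwise regression model \eqref{eq:model}--\eqref{eq:reg} with $\varepsilon$-contaminated data, let $W_{ij}$ be the covariate of a new, uncontaminated subject. For each modeled pair,
\[
\E\min\{1,|W_{ij}^T(\widehat\theta-\theta)|\}\le C(n^{-1/2}+\varepsilon),
\]
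where $C$ depends only on $k$ and the dimensions of $\beta$ and $\theta$. If no nonzero vector is almost surely orthogonal to all the $W_{ij}$, the same bound holds for $\E\min\{1,\|\widehat\theta-\theta\|\}$, with $C$ depending also on their law.
\end{theorem}

The quantity $W_{ij}^T(\widehat\theta-\theta)$ is the error in the new subject's $\log(1-\alpha_{ij})$. The bound is uniform over the covariates and over the subjects' covariance matrices, however nearly singular.

\begin{proof}
We begin with an inequality. Let $Z_1,Z_2$ be jointly normal with mean zero, unit variances and correlation in $(-1,1)$. For real $h,a_1,a_2$ and $a=|a_1|+|a_2|$,
\begin{equation}
\sgn(h)\,\E\sgn\big(\exp(h)|Z_1+a_1|-|Z_2+a_2|\big)\ge c\min(1,|h|)-2\min(1,a),
\label{eq:sign}
\end{equation}
with an absolute constant $c$. By symmetry take $h>0$. Put $t=\exp(-h)$ and $U_\pm=Z_1+a_1\pm t(Z_2+a_2)$. The left side is $\E\sgn(U_+U_-)$. Both means are at most $a$ in absolute value. Both standard deviations are at least $1-t$, and one is at least $1$. The correlation $\varrho$ of $U_+$ and $U_-$ is at least $(1-t^2)/(1+t^2)=\tanh h$.

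The derivative of a bivariate normal orthant probability in the correlation is the density at the corner (Plackett, 1954\cite{plackett}). Hence
\[
\E\sgn(U_+U_-)=\E\sgn U_+\cdot\E\sgn U_-+4\int_0^\varrho\varphi_s(m_+,m_-)\,ds,
\]
where $m_\pm$ are the standardized means and $\varphi_s$ is the standard bivariate normal density with correlation $s$. The first term is at least $-\min(1,a)$, and the second is nonnegative. If $a\le1-t$, then $|m_\pm|\le1$ and the second term is at least $c\min(1,h)$. If $a>1-t$, then $\min(1,a)\ge c\min(1,h)$. This proves \eqref{eq:sign}.

The summands in \eqref{eq:e1} and \eqref{eq:e2} take three values. Their level sets form families definable in the real field with exponentiation, and such families have finite Vapnik--Chervonenkis dimension (Wilkie, 1996\cite{wilkie}; Laskowski, 1992\cite{laskowski}). Let $\Delta$ be the largest deviation of the uncontaminated averages from their expectations, over all parameter values and directions. Then $\E\Delta\le Cn^{-1/2}$ for every distribution (van der Vaart and Wellner, 1996\cite{vdv}, Theorems 2.6.7 and 2.14.1). Contamination changes each average by at most $2\varepsilon$.

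Let $D$ be defined as $D_n$, with expectations in place of averages. Given $\Sigma_p$ and the covariates, the residuals $R^\pm_{ijp}(\beta)$ are centered normal. By \eqref{eq:alpha} and \eqref{eq:reg}, their standard deviations $s_\pm$ satisfy $s_-/s_+=\exp(W_{ijp}^T\theta/2)$. The standardized residuals are exchangeable, so $D(\beta,\theta)=0$. It follows that
\[
D(\widehat\beta,\widehat\theta)\le2\Delta+4\varepsilon.
\]

Now fix any $(\beta',\theta')$, and put $a_\pm=(\beta-\beta')^TX^\pm_{ijp}/s_\pm$. Taking $u=\beta-\beta'$ in \eqref{eq:e1} gives
\[
D(\beta',\theta')\ge\E\{2\Phi(|a_\pm|)-1\}\ge c\,\E\min(1,|a_\pm|),
\]
where $\Phi$ is the standard normal distribution function. Take $v=\theta-\theta'$ in \eqref{eq:e2}, and apply \eqref{eq:sign} conditionally with $h=W_{ijp}^Tv/2$ and $(a_1,a_2)=(a_-,a_+)$. Together with the last display this yields $\E\min(1,|W_{ijp}^Tv|)\le CD(\beta',\theta')$, which proves the first claim.

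For the second, note that $\min(1,|W^Tv|)\ge\min(1,\|v\|)\min(1,|W^Tv|/\|v\|)$. The function $v\mapsto\sum_{ij}\E\min(1,|W_{ij}^Tv|)$ is continuous and positive on the unit sphere, so it is bounded away from zero there.
\end{proof}

We next quantify what is lost with more than two items. Let $\tau=\tr\Sigma_p$. Define
\[
\mathcal R_k(n,\varepsilon,L)=\inf_{\widetilde\alpha}\ \sup\ \E|\widetilde\alpha-\alpha|.
\]
The infimum is over all estimators. The supremum is over all $\varepsilon$-contaminations and all common-value models with $\alpha\in\mathcal I$ and $\E\tau^2\le L(\E\tau)^2<\infty$. For $L=\infty$ no moment condition is imposed.

\begin{theorem}\label{th:minimax}
There is $L_0$ such that, for all $n\ge1$, $0\le\varepsilon\le1$ and $L_0\le L\le\infty$,
\[
\mathcal R_k(n,\varepsilon,L)\asymp
\begin{cases}
n^{-1/2}+\varepsilon,&k=2,\\[2pt]
\min\big\{1,\sqrt{L(1/n+\varepsilon)}\big\},&k\ge3.
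\end{cases}
\]
The number $L_0$ and the implied constants depend only on $k$ and $\mathcal I$.
\end{theorem}

The second rate is familiar from estimating a mean when only its variance is bounded (Lugosi and Mendelson, 2021\cite{lugosi}). The lower bound says that, for $k\ge3$, this rate cannot be improved by knowing that every subject is exactly normal and has exactly the same alpha.

\begin{proof}
\emph{Upper bounds.} For $k=2$, apply Theorem \ref{th:pair} with item intercepts and $W=1$, and clip $1-\exp\widehat\theta$ to $\mathcal I$.

For $k\ge3$ use $\widehat\alpha$. If $n_1<2$, then $1/n+\varepsilon\ge1/8$ and the bound is trivial. Otherwise let $S$ be the sample covariance matrix of a block before contamination. Since $\E\|Y_p-\mu\|^4\le3\E\tau^2$, we have $\E\|S-\E\Sigma_p\|\le C\sqrt{L/n_1}\,\E\tau$. Also $\alpha(\E\Sigma_p)=\alpha\in\mathcal I$, so $\langle J,\E\Sigma_p\rangle\ge c\,\E\tau$. The clipped block estimate thus has error at most $C\|S-\E\Sigma_p\|/\E\tau$.

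At least $2n_0+1$ blocks have an error as large as that of the median, and at least $n_0+1$ of them are uncontaminated. So $(n_0+1)|\widehat\alpha-\alpha|$ is at most the sum of the $4n_0+1$ errors before contamination. Hence $\E|\widehat\alpha-\alpha|\le C\sqrt{L/n_1}\le C\sqrt{L(1/n+\varepsilon)}$.

\emph{Lower bounds.} We use a two-point argument of the kind in Chen, Gao and Ren (2018\cite{chen}). Suppose that two score distributions in the model have alphas $\delta$ apart and total variation distance at most $(1/n+\varepsilon)/4$. Couple their samples record by record. By Markov's inequality, with probability at least $1/2$ they differ in at most $\lfloor\varepsilon n\rfloor$ records. On that event the adversary can turn the first sample into the second. Therefore
\begin{equation}
\mathcal R_k(n,\varepsilon,L)\ge\delta/4.
\label{eq:two}
\end{equation}

For $k=2$, take two single normal distributions with alphas $\delta$ apart, at total variation distance $O(\delta)$ and Kullback--Leibler divergence $O(\delta^2)$. Then \eqref{eq:two} gives the bound $c\varepsilon$, and Le Cam's two-point bound gives $cn^{-1/2}$.

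For $k\ge3$ we may assume $L<\infty$, by monotonicity. Let $\rho_0$ be the midpoint of $\mathcal I$, and decrease $\delta_*$ so that $\rho_0+\delta_*\in\mathcal I$. Take the laws $G_0$ and $G_{\kappa\delta_*}$ of Theorem \ref{th:ratio}(b), under which $\tau\asymp x_0$. To \emph{cap} a law at $t$ means to replace $\Sigma$ by $\Sigma\min(1,t/x_0)$. This preserves alpha, and it changes the mixture by at most $\Pr(x_0>t)$ in total variation.

First cap both laws at $1/\kappa$. By \eqref{eq:tail} and $\kappa^{-\kappa}\le2$,
\[
\Pr(x_0>1/\kappa)\le C\kappa^2,\qquad \E\min(x_0,1/\kappa)^2\le C,\qquad \E\min(x_0,1/\kappa)\ge c.
\]
The last bound holds because $x_0$ has a bounded density. We obtain a first pair of laws with $\E\tau^2\le C_1$ and $\E\tau\ge c_1$, whose mixtures are within $C\kappa^2$ in total variation. These constants are free of $\kappa$.

Next cap the original laws at a large $t$ and multiply $\Sigma$ by $t^{-2}$. For this second pair, both the supremum of $\tau$ and the distance between the mixtures tend to zero as $t\to\infty$.

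Let $L_0=2C_1/c_1^2$. For each of the two values of alpha, mix the first and second laws with weights $L_0/L$ and $1-L_0/L$. For large $t$, both resulting laws satisfy
\[
\E\tau^2\le2C_1L_0/L=L(c_1L_0/L)^2\le L(\E\tau)^2.
\]
Their mixtures are within $C\kappa^2/L$ in total variation, and their alphas are $\kappa\delta_*$ apart. Take $\kappa=c\min\{1,\sqrt{L(1/n+\varepsilon)}\}$ with $c$ small, and apply \eqref{eq:two}.
\end{proof}

\section{Discussion}\label{sec:disc}
For normal scores with subject-specific covariance matrices, the coefficients studied here behave in three ways.
\begin{itemize}
\item Pairwise alpha is always identified, and its regression can be fitted robustly without a variance model. The same holds for the alpha of two fixed half-test scores.
\item Alpha for three or more items is identified if the marginal variance is finite, and not in general. Heterogeneity reduces the effective sample size to $n/L$, and contamination costs $\sqrt{L\varepsilon}$ instead of $\varepsilon$.
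\item For four or more items, no finite moment of the covariance matrices suffices to identify the greatest lower bound or standardized alpha.
\end{itemize}
Some whole-test summaries remain available. The conditional expectation of $2\log|R^-_{ijp}(\beta)/R^+_{ijp}(\beta)|$ is $\log\{1-\alpha_{ij}(\Sigma_p)\}$. So the geometric mean of $1-\alpha_{ij}$ over all pairs is identified for every $k$.

A limitation of the negative results is that they are local: we have not determined the length of the interval of indistinguishable values. For alpha it is bounded on the scale of $\log(1-\alpha)$. Indeed, Jensen's inequality shows that the bias of $\log\{1-\alpha(YY^T)\}$, for $Y\sim P_G$, lies between $0$ and $-\E\log\chi^2_1<1.271$. Two indistinguishable values of $1-\alpha$ therefore differ by a factor below $3.57$.

The classification is complete only for ratio coefficients, and the two nonlinear examples do not cover $k=3$. The negative results extend to any larger model, but Theorem \ref{th:pair} uses normality and does not cover discrete items or missing covariates. We have also not studied the cost of minimizing $D_n$. A fast algorithm for it, and the exact identified set for alpha, are left for future work.

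\begin{thebibliography}{99}\small
\bibitem{cronbach} Cronbach LJ. Coefficient alpha and the internal structure of tests. \emph{Psychometrika} 1951;16.
\bibitem{jackson} Jackson PH, Agunwamba CC. Lower bounds for the reliability of the total score on a test composed of non-homogeneous items: I. \emph{Psychometrika} 1977;42.
\bibitem{sijtsma} Sijtsma K. On the use, the misuse, and the very limited usefulness of Cronbach's alpha. \emph{Psychometrika} 2009;74.
\bibitem{christmann} Christmann A, Van Aelst S. Robust estimation of Cronbach's alpha. \emph{J Multivariate Anal} 2006;97.
\bibitem{zhang} Zhang Z, Yuan KH. Robust coefficients alpha and omega and confidence intervals with outlying observations and missing data. \emph{Educ Psychol Meas} 2016;76.
\bibitem{liu} Liu M, Hu M, Zhou X. Modeling coefficient alpha for measurement of individualized test score internal consistency. arXiv:1709.02675, 2017.
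\bibitem{neyman} Neyman J, Scott EL. Consistent estimates based on partially consistent observations. \emph{Econometrica} 1948;16.
\bibitem{kiefer} Kiefer J, Wolfowitz J. Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. \emph{Ann Math Statist} 1956;27.
\bibitem{yakowitz} Yakowitz SJ, Spragins JD. On the identifiability of finite mixtures. \emph{Ann Math Statist} 1968;39.
\bibitem{blomenhofer} Blomenhofer AT, Casarotti A, Micha{\l}ek M, Oneto A. Identifiability for mixtures of centered Gaussians and sums of powers of quadratics. \emph{Bull London Math Soc} 2023; doi:10.1112/blms.12871.
\bibitem{teicher} Teicher H. On the mixture of distributions. \emph{Ann Math Statist} 1960;31.
\bibitem{nguyen} Nguyen NN, Nguyen X. Identifiability of infinite location-scale Gaussian mixtures. arXiv:2611.29836, 2026.
\bibitem{le} Le D, Bariletto N, Rinaldo A, Ho N. Partial differential equation barriers to identifiability in infinite mixture models. arXiv:2608.08597, 2026.
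\bibitem{courant} Courant R, Hilbert D. \emph{Methods of Mathematical Physics, Volume II}. Interscience; 1962.
\bibitem{pitman} Pitman EJG. A note on normal correlation. \emph{Biometrika} 1939;31.
\bibitem{morgan} Morgan WA. A test for the significance of the difference between the two variances in a sample from a normal bivariate population. \emph{Biometrika} 1939;31.
\bibitem{shapiro} Shapiro A. Rank-reducibility of a symmetric matrix and sampling theory of minimum trace factor analysis. \emph{Psychometrika} 1982;47.
\bibitem{rousseeuw} Rousseeuw PJ, Hubert M. Regression depth. \emph{J Amer Statist Assoc} 1999;94.
\bibitem{gao} Gao C. Robust regression via multivariate regression depth. \emph{Bernoulli} 2020;26.
\bibitem{nemirovsky} Nemirovsky AS, Yudin DB. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley; 1983.
\bibitem{plackett} Plackett RL. A reduction formula for normal multivariate integrals. \emph{Biometrika} 1954;41.
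\bibitem{wilkie} Wilkie AJ. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J Amer Math Soc} 1996;9.
\bibitem{laskowski} Laskowski MC. Vapnik--Chervonenkis classes of definable sets. \emph{J London Math Soc} 1992;45.
\bibitem{vdv} van der Vaart AW, Wellner JA. \emph{Weak Convergence and Empirical Processes}. Springer; 1996.
\bibitem{lugosi} Lugosi G, Mendelson S. Robust multivariate mean estimation: the optimality of trimmed mean. \emph{Ann Statist} 2021;49.
\bibitem{chen} Chen M, Gao C, Ren Z. Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Ann Statist} 2018;46.
\end{thebibliography}

\end{document}
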